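# Optimal Rates for Averaged Stochastic Gradient Descent under Mean Field Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one pass of averaged stochastic gradient descent (SGD) for two-layer neural networks in the mean field regime, where neurons travel distances of order one and the tangent kernel changes during training. The known minimax optimal rates for this algorithm require the neural tangent kernel (NTK) regime, where neither happens. We remove this requirement for regression on the sphere. For every sufficiently smooth target strictly inside the set that the network can represent, averaged SGD attains the minimax rate, without logarithmic factors and with fewer neurons than examples. Gaussian noise of fixed temperature is added during a vanishing fraction of the iterations, and small targets need no noise. The result includes ReLU networks with even targets. The leading terms of the bound are determined by the learned kernel. As a consequence, on suitable classes the algorithm improves on every linear estimator by any prescribed factor.

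## 1 Introduction

A wide network with a large output scale behaves during training like a kernel method whose kernel is the NTK (Jacot et al., 2018). Nitanda & Suzuki (2021) used this to show that averaged SGD attains the minimax rate $T^{-2r\beta/(2r\beta+1)}$ from $T$ examples. Here $r$ measures the smoothness of the target, and $\beta$ is the decay exponent of the eigenvalues of the NTK. Their width is exponential in $T$. Later work obtained polynomial widths and treated deep networks (Nguyen & Mücke, 2024; Zhou et al., 2026). In these results the change of the features vanishes as $T\to\infty$.

The mean field regime describes networks whose features do change (Nitanda & Suzuki, 2017; Mei et al., 2018; Chizat & Bach, 2018). Its quantitative theory is much less complete. With Langevin noise of temperature $\lambda$, training converges globally to a regularized solution (Nitanda et al., 2022; Chizat, 2022). However, consistency requires $\lambda\to0$, and the general bounds on the convergence time are exponential in $1/\lambda$. Without noise, Chizat et al. (2026) proved a polynomial rate for smooth targets. That result concerns the infinite-width population flow with nonnegative output weights, started close to the target.

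**Motivation.** In a single pass, each iteration costs one example. Any loss in the exponent of the optimization rate is therefore a threat to the statistical rate, and convergence in polynomial time is not enough. This leads to the question

> *Does a single pass of SGD remain minimax optimal when the network has to learn its features?*

We show that it does for smooth targets on the sphere.

### 1.1 Contributions

- We bound the risk of averaged SGD, at finite width and in discrete time, in terms of the tangent kernel *at the end of training* (Theorem 1). The output scale may be any constant above the threshold below which the target cannot be approximated at all.
- We obtain the minimax rate $T^{-2s/(2s+d-1)}$ for targets of Sobolev smoothness $s$, with width $T^{2s/(2s+d-1)}<T$ (Corollary 1). The class contains targets that force nearly all neurons into small caps.
- For ReLU networks, we exhibit classes on which the risk is smaller than that of every linear estimator by an arbitrarily large constant factor (Corollary 2).

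The results require $r\ge3$, which means $s\ge 3d$ for ReLU. The weights are normalized and there are no biases. The dimension is fixed, and we do not track how constants depend on it or on the size of the target.

### 1.2 Technical Challenge

We use noise only to reach a neighborhood of the target whose size does not depend on $T$. The exponential dependence on $1/\lambda$ then affects only a constant. This plan looks circular. A lower temperature brings the network closer to the target, but it might also make the distribution of neurons less regular, which shrinks the neighborhood that must be reached. We resolve this by proving that the regularized solutions are smooth and bounded below *uniformly in the temperature*.

The second difficulty is that the minimax rate allows no loss of derivatives in the noiseless phase. We measure the regularity of the neuron density $\mu$ by a higher-order Fisher information, $\int\mu\,(\Lambda^\gamma\log\mu)^2$, where $\Lambda^\gamma$ takes $\gamma$ derivatives. The leading term in its time derivative depends on $\mu$ only through the network function. Together these observations give the following statement.

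**Proposition 1 (Informal).** *Run the infinite-width dynamics with a small constant temperature for a constant time, and then switch the noise off. The squared error at time $t$ is $O(t^{-2r})$, the same order as for the gradient flow of the NTK.*

Finally, we compare SGD with this nonlinear flow. We linearize at the end point of the flow, since a linearization at the initial point is invalid.

### 1.3 Additional Related Work

The closest analysis of the noiseless phase is that of Chizat et al. (2026). From it we take the scheme of combining energy dissipation, interpolation and a higher-order energy estimate. In our notation their rate is $t^{-2(s-1)/d}$ for ReLU, and their Remark 1.8 leaves signed output weights open. For our parameterization, which differs from theirs, we allow both signs and obtain $t^{-2s/d}$.

Glasgow & Bruna (2026) derive uniform-in-time finite-width bounds from an assumed decay of the mean field loss. Our comparison also uses the principle that an integrable residual prevents errors from growing. Here the decay is proved, and the sampling noise is controlled at its optimal order. The averaging argument follows Polyak & Juditsky (1992) and Dieuleveut & Bach (2016).

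Discretizations of the Langevin dynamics at fixed temperature were analyzed by Suzuki et al. (2023) and Nitanda (2024), and local rates by Wang & Chizat (2026). Suzuki & Akiyama (2021) separated noisy gradient descent from linear estimators in a different model, where the examples are reused over many iterations.

## 2 Preliminary

Let $d\ge2$ and let $\tau$ be the uniform probability measure on $\mathbb S^{d-1}$. Examples $(X,Y)\in\mathbb S^{d-1}\times\mathbb R$ follow a distribution $\rho$ with marginal $\rho_X$ and regression function $g_\rho(x)=\mathbb E[Y\mid X=x]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\rho_X)$. For the squared loss, the excess risk of $g$ is $\frac12\|g-g_\rho\|^2$.

**Two-layer neural networks.** A neuron is a point $\theta=(z,b)$ of $\Omega=\mathbb S^1\times\mathbb S^{d-1}\subset\mathbb R^{d+2}$. For $\Theta=(\theta_i)_{i=1}^M$, set
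$$
g_\Theta(x)=\frac1M\sum_{i=1}^Mh(\theta_i,x),\qquad h(\theta,x)=Rz_1\,\sigma(b^\top x).
$$
Both the input weight $b$ and the output weight $Rz_1\in[-R,R]$ are trained. NTK scaling corresponds to $R=\sqrt M$. Here $R$ is a constant.

We denote by $\nabla$ the gradient along $\Omega$, using a bounded version of $\sigma'$. Let $P_\theta$ be the projection onto the tangent space at $\theta$. Let $\Pi$ be a nearest-point map onto $\Omega$, which normalizes the two blocks.

**Algorithm 1 (Averaged SGD with a noisy warm-up).** The inputs are an even number $T$, a learning rate $\eta$, a temperature $\lambda$ and a warm-up time $t_0$.

1. Draw $\theta_1^{(0)},\dots,\theta_M^{(0)}$ independently and uniformly from $\Omega$. Set $n_0=\lceil t_0/\eta\rceil$.
2. For $n=0,\dots,T-1$, draw a fresh example $(x_n,y_n)\sim\rho$ and independent $\omega_{i,n}\sim N(0,I_{d+2})$. Update
$$
\theta_i^{(n+1)}=\Pi\Big(\theta_i^{(n)}-\eta\big(g_{\Theta^{(n)}}(x_n)-y_n\big)\nabla h(\theta_i^{(n)},x_n)+\mathbf 1_{n<n_0}\sqrt{2\eta\lambda}\,P_{\theta_i^{(n)}}\omega_{i,n}\Big).
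$$
3. Return $g_{\overline\Theta}$, where $\overline\theta_i=\Pi\big(\frac2T\sum_{n=T/2}^{T-1}\theta_i^{(n)}\big)$.

The weights are averaged, so the output is a single network of width $M$.

**Mean field limit.** We identify measures on $\Omega$ with their densities relative to the uniform probability measure. Define
$$
G\mu=\int h(\theta,\cdot)\,\mathrm d\mu(\theta),\qquad \Phi_w(\theta)=\langle h(\theta,\cdot),w\rangle .
$$
For a reference target $g_0$, the limit of Algorithm 1 is
$$
\partial_t\mu_t=\operatorname{div}(\mu_t\nabla\Phi_{f_t})+\lambda\mathbf 1_{t<\eta n_0}\,\Delta\mu_t,\qquad f_t=G\mu_t-g_0,\qquad\mu_0=1. \tag{1}
$$

**Integral operators.** Let $S\nu(x)=\int\sigma(b^\top x)\nu(b)\,\mathrm d\tau(b)$. By the Funk–Hecke formula, $S$ multiplies spherical harmonics of degree $k$ by a number $\hat\sigma_k$.

The tangent kernel at time $t$ is $\int\nabla h(\theta,x)^\top\nabla h(\theta,x')\,\mathrm d\mu_t(\theta)$. Its integral operator $\Sigma_t$ on $L_2(\rho_X)$ satisfies
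$$
\langle w,\Sigma_tw\rangle=\int|\nabla\Phi_w|^2\,\mathrm d\mu_t .
$$
In particular, $\Sigma_0$ is the operator of the NTK.

## 3 Main Results: Minimax Optimal Convergence Rates

### 3.1 Global Convergence Analysis

**Assumption 1.**

- **(A1)** $\sigma$ is Lipschitz on $[-1,1]$, and $|\hat\sigma_k|\lesssim(1+k)^{-q}$ for some $q\ge d/2+1$. Moreover, $|\hat\sigma_k|\asymp(1+k)^{-q}$ either for all $k\geq0$ (*full case*) or for all even $k\geq0$ (*even case*).
- **(A2)** $|Y|\le y_{\max}$, and $\rho_X$ has a smooth positive density $p$ relative to $\tau$. In the even case, $p$ is even.
- **(A3)** $\|g_0\|_{H^s}\le L$, where $s=r\kappa$, $\kappa=2q-2$ and $r\ge3$. In the even case, $g_0$ is even.
- **(A4)** $g_0=S\nu$ with $\|\nu\|_{L_1(\tau)}\le(1-\epsilon)R$ for some $\epsilon\in(0,1)$. In the even case, $\nu$ is even.

We call a function *admissible* if we are in the full case, or if it is even in $x$ or $b$. We set $\beta=\kappa/(d-1)>1$.

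**Remark.**

- **(A1):** ReLU belongs to the even case with $q=d/2+1$ (Bach, 2017), so $\kappa=d$. The activation $\max(u,0)^m$ with noninteger $m>1$ belongs to the full case with $q=d/2+m$.
- **(A3):** For $p=1$, the eigenvalue of $\Sigma_0$ on admissible harmonics of degree $k$ has order $(1+k)^{-\kappa}$. Hence $r$ and $\beta$ are the usual source and capacity exponents of the NTK. The radius $L$ is arbitrary.
- **(A4):** The function $\nu$ exists and is unique by (A1) and (A3). The bound on it is necessary up to the factor $1-\epsilon$, as shown below.

**Theorem 1.** *Suppose (A1)–(A4) hold. For every sufficiently small $\lambda>0$, and then every sufficiently large $t_0$, there is a constant $C$ with the following property. Put $\bar t=\eta T$ and $g_1=g_\rho-g_0$. If*
$$
C\le\bar t\le T^{1/(2r)},\qquad M\ge1/\eta,\qquad\|g_1\|^2\le\eta,
$$
*then*
$$
\begin{aligned}
\mathbb E\|g_{\overline\Theta}-g_\rho\|^2\le{}&\alpha\Big(\big\langle g_1,(I+\bar t\,\Sigma_{\bar t})^{-1}g_1\big\rangle+\frac1T\operatorname{Tr}\big(\Sigma_{\bar t}(\Sigma_{\bar t}+\bar t^{-1}I)^{-1}\big)\Big)\\
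&+C\Big(\bar t^{-2r}+\frac1M+\frac{\log^2T}{T}\Big).
\end{aligned}
$$
*Moreover, the $j$-th eigenvalue of $\Sigma_{\bar t}$ is at most $Cj^{-\beta}$.*

*The constant $\alpha$ depends only on $R\|\sigma\|_\infty+y_{\max}$. The numbers $\lambda,t_0,C$ can be chosen depending only on $(d,\sigma,p,R,y_{\max},r,L,\epsilon)$. If $\|g_0\|$ is below a positive constant depending on these parameters, one may take $t_0=0$.*

**Remark.** The term $\bar t^{-2r}$ is the error of the nonlinear flow, and $1/M$ is the error due to finite width. The trace is the degree of freedom of the learned kernel. The first term shows that a small perturbation of the target is fitted as by ridge regression with that kernel. It vanishes in the main case $g_0=g_\rho$.

**Feature learning is forced.** Let $\phi$ be smooth and admissible, and write $\phi=Sw$. Integrating $g_\Theta-g_0$ against $w\,\mathrm d\tau$ gives, for every network,
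$$
\int\phi\,\nu\,\mathrm d\tau\le\frac RM\sum_{i=1}^M|\phi(b_i)|+C_\phi\|g_\Theta-g_0\| .
$$
Let $\phi$ approximate the sign of $\nu$, with $|\phi|\le1$. If $\|\nu\|_{L_1}>R$, it follows that the error is bounded away from zero at every width.

Now suppose that $\|\nu\|_{L_1}=(1-\epsilon)R$ and that $\nu$ is supported in two small antipodal caps. Take $\phi$ supported in these caps. The inequality shows that a consistent method must asymptotically place a fraction at least $1-\epsilon$ of its input weights there. Since the initial weights are uniform, most of them travel a distance of order one.

### 3.2 Optimal Convergence Rate

**Corollary 1.** *Suppose (A1)–(A4) hold with $g_0=g_\rho$. Choose $\lambda,t_0$ as in Theorem 1, and let*
$$
\eta=T^{-1+\frac{\kappa}{2s+d-1}},\qquad M\ge T^{\frac{2s}{2s+d-1}} .
$$
*Then*
$$
\mathbb E\|g_{\overline\Theta}-g_\rho\|^2\le C\,T^{-\frac{2s}{2s+d-1}}=C\,T^{-\frac{2r\beta}{2r\beta+1}} .
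$$
*No estimator has a worst-case risk of smaller order over the distributions satisfying these assumptions.*

The noisy iterations form a fraction $O(T^{-\kappa/(2s+d-1)})$ of the run. There is no upper limit on $r$, so the exponent approaches one for very smooth targets.

### 3.3 Explicit Rate and Comparison with Kernel Methods for ReLU

For ReLU, Corollary 1 gives $T^{-2rd/(2rd+d-1)}$. This is the formula that Nitanda & Suzuki (2021) obtained for a smoothed ReLU in the NTK regime with $r\in[1/2,1]$.

The exponent cannot be improved, but the learned kernel can improve the constant. Call an estimator *linear* if it has the form $\sum_ny_n\varphi_n(\cdot)$, where the $\varphi_n$ may depend on the inputs and on independent randomness. Kernel ridge regression and kernel SGD are linear for every fixed kernel.

**Corollary 2.** *Let $\sigma$ be ReLU, $R=1$, $\rho_X=\tau$ and $s\ge3d$. Let $Y=g_\rho(X)\pm1$ with an independent fair sign. There is $c=c(d,s)>0$ with the following property. For every $\delta>0$ there are $\lambda$, $t_0$ and a ball of $H^s$ such that, for every large $T$, the ball contains a rotation invariant set $\mathcal C_T$ with*
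$$
\sup_{g_\rho\in\mathcal C_T}\mathbb E\|g_{\overline\Theta}-g_\rho\|^2\le\delta\,T^{-\frac{2s}{2s+d-1}},\qquad
\inf_{\hat g\ \mathrm{linear}}\ \sup_{g_\rho\in\mathcal C_T}\mathbb E\|\hat g-g_\rho\|^2\ge c\,T^{-\frac{2s}{2s+d-1}} .
$$
*Here $M\ge T$, and $\eta$ depends only on $(d,s,\delta,T)$.*

Each target in $\mathcal C_T$ has a smooth part that draws the neurons toward an unknown direction. It also has fine details located near that direction, which the concentrated neurons resolve with few degrees of freedom.

## 4 Conclusion

For smooth targets on the sphere, one pass of averaged SGD with a short noisy warm-up is minimax optimal at every output scale above the representability threshold. Its risk is governed by the kernel that the network learns. We have not treated $r<3$, and we do not know whether large targets can be learned at the optimal rate without the warm-up.

# Appendix

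## A Proof Sketch of the Main Results

Constants $c,C>0$ are uniform over the targets satisfying Assumption 1. In Appendix B they are also independent of $\lambda$, unless written $c_\lambda,C_\lambda$.

### A.1 Notation and Standard Estimates

Let $\Lambda=(1-\Delta)^{1/2}$ on $\Omega$ and $\Lambda=(2-\Delta)^{1/2}$ on $\mathbb S^{d-1}$. For real $j$, the $H^j$ norm is $\|u\|_j=\|\Lambda^ju\|_{L_2}$, taken with respect to the uniform measure. Put
$$
\gamma=s-q\ge5q-6 .
$$
Since $q\geq2$, we have $\gamma-1>q\ge d/2+1$. As $\dim\Omega=d$, the space $H^{\gamma-1}(\Omega)$ embeds into $C^1(\Omega)$.

We have $\Phi_w(z,b)=Rz_1S(pw)(b)$, which has mean zero. Multiplication by $p$ is an isomorphism of every $H^j$. Thus (A1) gives
$$
\|G\mu\|_{j+q}\le C\|\mu\|_j,\qquad\|\Phi_w\|_{j+q}\le C\|w\|_j,\qquad\|\nabla\Phi_w\|_0\le C\|w\|_{-\kappa/2}. \tag{2}
$$
The last two inequalities can be reversed for admissible $w$. Sobolev embedding on $\mathbb S^{d-1}$ gives
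$$
\|\Phi_w\|_{C^{1,1/2}}\le C\|w\|,\qquad\|\Phi_w\|_{C^2}\le C\|w\|_1. \tag{3}
$$

Let $D_l$ run over the infinitesimal rotations in the coordinate planes of the two spheres. They are skew-adjoint and commute with $\Lambda$. Moreover, $\Delta=\sum_lD_l^2$ and $\nabla u\cdot\nabla v=\sum_lD_lu\,D_lv$.

We use the Kato–Ponce and Moser inequalities (Kato & Ponce, 1988; Taylor, 1991, Chapter 3). For $j>0$ and smooth $F$,
$$
\|\Lambda^j(uv)-u\Lambda^jv\|_0\le C\big(\|u\|_{C^1}\|v\|_{j-1}+\|u\|_j\|v\|_\infty\big),\qquad
\|F(u)\|_j\le C_{F,\|u\|_\infty}(1+\|u\|_j). \tag{4}
$$

Let $A_j=\Lambda^{2j}(\Lambda^2-1)$ on $\mathbb S^{d-1}$. Since $-\Delta z_1=z_1$ on the circle,
$$
\sum_l\int\Lambda^jD_l\mu\;\Lambda^jD_l\Phi_w=\int(G\mu)\,A_j(pw)\,\mathrm d\tau. \tag{5}
$$
For $j\ge0$, Gårding's inequality gives
$$
\int w\,A_j(pw)\,\mathrm d\tau\ge c\|w\|_{j+1}^2-C\|w\|_{-\kappa/2}^2. \tag{6}
$$
Indeed, $p\ge c$, and the commutator $[A_j^{1/2},p]$ has order $j$, so it can be absorbed by interpolation.

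For every probability measure $\mu$, the function $G\mu-g_0$ is bounded in $H^1$. By (3), the drift in (1) is therefore Lipschitz in $\theta$. It is also Lipschitz in $\mu$ for the Wasserstein distance. Hence the associated McKean–Vlasov equation has a unique global solution (Sznitman, 1991). By uniqueness, $\mu_t$ and $f_t$ are admissible.

By (2), $\mu\in H^j$ implies $\Phi_{G\mu-g_0}\in H^{\min(j,\gamma)+2q}$. Repeated use of linear parabolic or transport regularity then shows that $\mu_t$ is positive and continuous in time with values in $H^{\gamma+1}$. This justifies the energy calculations below.

### A.2 Convergence of the Mean Field Limit

The first proposition describes the warm-up. Its key point is that $L_1$ does not depend on $\delta$.

**Proposition A.** *There is a constant $L_1$ and, for each $g_0$, a probability density $\mu_*$ with $G\mu_*=g_0$ such that the following holds. For every $\delta>0$, every sufficiently small $\lambda$ and then every sufficiently large $t$, the solution of (1) with the noise kept on satisfies*
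$$
\|\log\mu_t\|_\gamma\le L_1,\qquad\|\mu_t-\mu_*\|_\infty\le\delta .
$$

The second describes the noiseless phase.

**Proposition B.** *For every $L_1$ there are $\delta_0,C>0$ with the following property. Start (1) with $\lambda=0$ from an admissible positive density $\mu_0\in H^{\gamma+1}$. Suppose $\|\log\mu_0\|_\gamma\le L_1$ and $\|f_0\|\le\delta\le\delta_0$. Then, for all $t\ge0$,*
$$
\|\log\mu_t\|_\gamma+\|f_t\|_s\le C,\qquad\|f_t\|\le C(1+t)^{-r}.
$$
*Moreover, $\sup_t\|\mu_t-\mu_0\|_\infty\to0$ uniformly as $\delta\to0$.*

We apply Proposition B at time $\eta n_0\in[t_0,t_0+1]$. Interpolation gives $\|f_t\|_1\le C(1+t)^{-r+1/\kappa}$, and $r-1/\kappa\ge5/2$. Thus, for $t\ge\eta n_0$,
$$
\mu_t\le C,\qquad\|f_t\|\le C(1+t)^{-r},\qquad\|\Phi_{f_t}\|_{C^2}\le C(1+t)^{-5/2}. \tag{7}
$$
In addition, $\sup_{t\ge\eta n_0}\|\mu_t-\mu_*\|_\infty$ can be made arbitrarily small by the choice of $\lambda$ and $t_0$. If $\|g_0\|$ is small, Proposition B applies directly to $\mu_0=1$, so (7) holds with $t_0=0$.

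Appendix D deduces Theorem 1 from (7). Appendix E proves the corollaries.

## B Proof of Proposition A

**A smooth representation of the target.** Let $I_0(u)$ and $I_1(u)$ be the averages of $e^{uz_1}$ and $z_1e^{uz_1}$ over the circle. The function $I_1$ is an odd diffeomorphism of $\mathbb R$, and $I_0(u)/|I_1(u)|\to1$ as $|u|\to\infty$. Hence $I_0\le(1+\epsilon)|I_1|+C_\epsilon$ for some $C_\epsilon\ge1$.

For $Z\ge1$, put $U=I_1^{-1}(Z\nu/R)$. By (A4),
$$
1\le\int I_0(U)\,\mathrm d\tau\le(1-\epsilon^2)Z+C_\epsilon .
$$
By continuity, this integral equals $Z$ for some $Z\in[1,C_\epsilon/\epsilon^2]$. For this $Z$, define
$$
\Psi_*=-z_1U(b),\qquad\mu_*=e^{-\Psi_*}/Z. \tag{8}
$$
Then $\mu_*$ is an admissible probability density and $G\mu_*=S\nu=g_0$. Since $\|\nu\|_\gamma\le C$, (4) gives $\|\Psi_*\|_\gamma\le K$ and $\|\mu_*\|_\gamma\le C$, with $K$ uniform in $g_0$.

**The regularized solution.** Consider the strictly convex functional
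$$
F(\mu)=\tfrac12\|G\mu-g_0\|^2+\lambda\int\mu\log\mu
$$
on probability densities. Its unique minimizer $\pi$ is admissible, and its optimality condition is
$$
\pi\propto e^{-\Psi},\qquad\Psi=\Phi_f/\lambda,\qquad f=G\pi-g_0 .
$$
Repeated use of (2) and (4) gives $\|\Psi\|_{\gamma+1}+\|\pi\|_{\gamma+1}\le C_\lambda$.

From $F(\pi)\le F(\mu_*)$ we get $\|f\|^2\le C\lambda$ and $\int\pi\log\pi\le\int\mu_*\log\mu_*$. Since $\gamma\ge q$, we can write $\Psi_*=\Phi_w$ with $\|w\|\le C$. Therefore
$$
\mathrm{KL}(\pi\,|\,\mu_*)\le\int\Psi_*(\pi-\mu_*)=\langle w,f\rangle\le C\sqrt\lambda .
$$
Pinsker's inequality gives $\|\pi-\mu_*\|_{L_1}\le C\lambda^{1/4}$.

**Regularity uniform in the temperature.** We claim that, for small $\lambda$,
$$
\|\Psi\|_{\gamma-1}\le K+2\quad\Longrightarrow\quad\|\Psi\|_\gamma\le C\ \text{ and }\ \|\Psi\|_{\gamma-1}\le K+1. \tag{9}
$$
Assume the left side. Then $\pi\ge c$ and $\|\pi\|_{\gamma-1}\le C$. Set
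$$
E=\sum_l\int\Lambda^{\gamma-1}D_l\pi\;\Lambda^{\gamma-1}D_l\Psi .
$$
We have $D_l\pi=-\pi D_l\Psi$, and (4) gives $\|[\Lambda^{\gamma-1},\pi]D_l\Psi\|_0\le C$. Since $\Psi$ has mean zero,
$$
E\le-c\|\Psi\|_\gamma^2+C\|\Psi\|_\gamma .
$$
For a lower bound, split $\pi=\mu_*+(\pi-\mu_*)$ and use (5) and (6):
$$
E\ge-C\|\Psi\|_\gamma+\frac1\lambda\int f\,A_{\gamma-1}(pf)\,\mathrm d\tau
\ge-C\|\Psi\|_\gamma-\frac{C\|f\|^2}{\lambda}\ge-C\|\Psi\|_\gamma-C .
$$
The two bounds imply $\|\Psi\|_\gamma\le C$.

Both densities are bounded above and below, so $\|\log\pi-\log\mu_*\|_0\le C\lambda^{1/8}$. The mean-zero part of this difference is $\Psi_*-\Psi$. Interpolation gives $\|\Psi-\Psi_*\|_{\gamma-1}\le C\lambda^{1/(8\gamma)}$, which proves (9).

Now fix such a $\lambda$ and consider the targets $ag_0$ for $a\in[0,1]$. They all satisfy Assumption 1 with the same constants. For two targets $g,g'$ with minimizers $\pi,\pi'$,
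$$
0\le\lambda\int(\pi-\pi')\log\frac\pi{\pi'}=-\langle f-f',\,f-f'+g-g'\rangle .
$$
Hence $\|f-f'\|\le\|g-g'\|$. Together with the bound $C_\lambda$ above, this shows that $a\mapsto\Psi$ is continuous in $H^{\gamma-1}$.

At $a=0$ we have $\Psi=0$. By (9), $\|\Psi\|_{\gamma-1}$ cannot cross the interval $(K+1,K+2]$. At $a=1$ we conclude that $\|\log\pi\|_\gamma\le C$, and that $\|\pi-\mu_*\|_\infty\to0$ uniformly as $\lambda\to0$.

**Convergence at fixed temperature.** We recall the argument of Nitanda et al. (2022) and Chizat (2022). Let $\hat\mu_t\propto e^{-\Phi_{f_t}/\lambda}$. Since $\|\Phi_{f_t}\|_\infty\le C$, the Holley–Stroock perturbation principle gives a logarithmic Sobolev inequality for $\hat\mu_t$, with a constant depending on $\lambda$ but not on $t$. Thus
$$
\frac{\mathrm d}{\mathrm dt}F(\mu_t)=-\lambda^2\int\Big|\nabla\log\frac{\mu_t}{\hat\mu_t}\Big|^2\mathrm d\mu_t\le-c_\lambda\mathrm{KL}(\mu_t\,|\,\hat\mu_t).
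$$
Convexity of the quadratic term gives
$$
\lambda\mathrm{KL}(\mu_t\,|\,\pi)\le F(\mu_t)-F(\pi)\le\lambda\mathrm{KL}(\mu_t\,|\,\hat\mu_t).
$$
Consequently $\|\mu_t-\pi\|_{L_1}\le C_\lambda e^{-c_\lambda t}$.

To strengthen the norm, we show that $\sup_t\|\mu_t\|_j\le C_\lambda$ for $0\le j\le\gamma+1$. We begin with $j=0$ and increase $j$ by at most one at each step. At each step,
$$
\|\mu_tD_l\Phi_{f_t}\|_j\le C_\lambda\|\mu_t\|_j .
$$
For $j=0$ this follows from (3). Otherwise, the previous step and (2) bound $D_l\Phi_{f_t}$ in $H^{\max(j,d)}$, whose elements are multipliers of $H^j$. Integration by parts now gives
$$
\frac{\mathrm d}{\mathrm dt}\|\mu_t\|_j^2\le-\lambda\|\mu_t\|_{j+1}^2+C_\lambda\|\mu_t\|_j^2\le-\|\mu_t\|_j^2+C_\lambda .
$$
The last inequality interpolates between $H^{j+1}$ and $\|\mu_t\|_{L_1}=1$. This proves the uniform bound.

By interpolation, $\mu_t\to\pi$ in $H^\gamma$, uniformly in $g_0$. In particular, $\|\log\mu_t\|_\gamma\le\|\log\pi\|_\gamma+1$ for large $t$. ∎

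## C Proof of Proposition B

Write $\ell=\log\mu$ and $\Phi=\Phi_f$, omitting the time index. Then
$$
\partial_t\ell=\nabla\Phi\cdot\nabla\ell+\Delta\Phi .
$$
We work on the maximal time interval on which
$$
\int_0^t\|\Phi_{f_u}\|_{\gamma+1}\,\mathrm du\le1. \tag{10}
$$
All constants are independent of this interval and of $\delta\le1$.

**Lower-order bound.** For $j\in\{\gamma-1,\gamma\}$, (4) gives
$$
\|[\Lambda^j,\nabla\Phi\cdot\nabla]\ell\|_0\le C\|\Phi\|_{j+1}\|\ell\|_j. \tag{11}
$$
Hence $\frac{\mathrm d}{\mathrm dt}\|\ell\|_{\gamma-1}^2\le C\|\Phi\|_{\gamma+1}(1+\|\ell\|_{\gamma-1}^2)$. By (10), $\|\ell\|_{\gamma-1}\le C$. Thus $\mu\asymp1$, and both $\ell$ and $\mu$ are bounded in $C^1$. By (2),
$$
\frac{\mathrm d}{\mathrm dt}\|f\|^2=-2\int|\nabla\Phi|^2\,\mathrm d\mu\le-c\|f\|_{-\kappa/2}^2. \tag{12}
$$
In particular, $\|f\|\le\delta$ and $\int\|f\|_{-\kappa/2}^2\,\mathrm dt\le C$.

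Interpolation gives $\|f\|\le C\|f\|_{-\kappa/2}^{1-1/(2r)}\|f\|_{s-\kappa/2}^{1/(2r)}$. With Young's inequality, (12) therefore implies
$$
\frac{\mathrm d}{\mathrm dt}\big(t^{2r}\|f\|^2\big)\le C\|f\|_{s-\kappa/2}^2-c\,t^{2r}\|f\|_{-\kappa/2}^2. \tag{13}
$$

**Top-order energy.** Let $\mathcal E=\frac12\int\mu(\Lambda^\gamma\ell)^2\asymp\|\ell\|_\gamma^2$. On differentiating, the term with $\partial_t\mu$ cancels the transport of $\Lambda^\gamma\ell$. Thus
$$
\dot{\mathcal E}=\int\mu\,\Lambda^\gamma\ell\;[\Lambda^\gamma,\nabla\Phi\cdot\nabla]\ell-\sum_l\int D_l(\mu\Lambda^\gamma\ell)\,\Lambda^\gamma D_l\Phi .
$$
The first term is at most $C\|\Phi\|_{\gamma+1}\mathcal E$ by (11). For the second, $D_l\mu=\mu D_l\ell$ gives
$$
D_l(\mu\Lambda^\gamma\ell)-\Lambda^\gamma D_l\mu=(D_l\mu)\Lambda^\gamma\ell-[\Lambda^\gamma,\mu]D_l\ell .
$$
By (4) and the $C^1$ bounds, the right side has $L_2$ norm at most $C(1+\|\ell\|_\gamma)$. Using (5) and $G\mu=f+g_0$, we obtain
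$$
\dot{\mathcal E}\le C\|\Phi\|_{\gamma+1}(1+\mathcal E)-\int(f+g_0)\,A_\gamma(pf)\,\mathrm d\tau .
$$
Since $\gamma+1=s-\kappa/2$, (6) yields
$$
\dot{\mathcal E}+c\|f\|_{s-\kappa/2}^2\le C\|\Phi\|_{\gamma+1}(1+\mathcal E)+C\|f\|_{-\kappa/2}^2+\Big|\int g_0\,A_\gamma(pf)\,\mathrm d\tau\Big|. \tag{14}
$$

**The term containing the target.** Put $\mathcal D=\|f\|_{s-\kappa/2}^2+t^{2r}\|f\|_{-\kappa/2}^2$. Let $a_k$ be the eigenvalue of $\Lambda$ on degree $k$, and let $g_{0,k}$ be the component of $g_0$ of that degree. The eigenvalue of $A_\gamma$ there is at most $a_k^{2s-\kappa}$.

Apply Cauchy–Schwarz with the weights
$$
a_k^{2s-\kappa}+t^{2r}a_k^{-\kappa}=a_k^{2s-\kappa}\big(1+(ta_k^{-\kappa})^{2r}\big).
$$
Since multiplication by $p$ is bounded on both Sobolev spaces appearing in $\mathcal D$, this gives
$$
\Big|\int g_0\,A_\gamma(pf)\,\mathrm d\tau\Big|\le C\sqrt{\mathcal D\,W(t)},\qquad
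W(t)=\sum_k\frac{a_k^{2s-\kappa}\|g_{0,k}\|_0^2}{1+(ta_k^{-\kappa})^{2r}} .
$$
Integrating term by term, $\int_0^\infty W(t)\,\mathrm dt\le C\|g_0\|_s^2$.

Let $\mathcal F=\mathcal E+c't^{2r}\|f\|^2$ with $c'>0$ small. By (13), (14) and Young's inequality,
$$
\dot{\mathcal F}\le C\|\Phi\|_{\gamma+1}(1+\mathcal F)+C\|f\|_{-\kappa/2}^2+CW(t).
$$
Grönwall's inequality gives $\mathcal F\le C$. Consequently $\|\ell\|_\gamma\le C$, $\|f\|_s\le C$ and $\|f\|\le\min(\delta,Ct^{-r})$.

**Closing the argument.** By (2) and interpolation between $H^0$ and $H^s$,
$$
\|\Phi\|_{\gamma+1}\le C\|f\|_{s-\kappa-1}\le C\|f\|^{(\kappa+1)/s}\le C\min\big(\delta^{(\kappa+1)/s},\,t^{-1-1/\kappa}\big).
$$
The integral of the right side over $[0,\infty)$ tends to zero with $\delta$. For small $\delta$, the integral in (10) is thus at most $1/2$, so the maximal interval is $[0,\infty)$. The last assertion follows from $\|\partial_t\mu\|_\infty\le C\|\Phi\|_{\gamma+1}$. ∎

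## D Proof of Theorem 1

Fix $\lambda,t_0$ so that (7) holds. The hypotheses give
$$
\eta\le\bar t^{\,1-2r}\le\bar t^{-5},\qquad n_0\le T/2 .
$$
Write $u_n=1+\eta n$. For a random element $V$ of a Hilbert space, write $[V]_m=(\mathbb E\|V\|^m)^{1/m}$. Constants may depend on the fixed exponent $m\ge2$.

**Eigenvalues.** By (2) and (7), $\langle w,\Sigma_{\bar t}w\rangle\le C\|w\|_{-\kappa/2}^2$. If $w$ has no harmonics of degree below $k$, this is at most $Ck^{-\kappa}\|w\|^2$. Such $w$ form a subspace of codimension $O(k^{d-1})$. The min–max principle gives the bound $Cj^{-\beta}$.

**Jacobians.** Give $(\mathbb R^{d+2})^M$ the norm $\|V\|^2=\frac1M\sum_i|V_i|^2$. Define
$$
J_\Theta V=\frac1M\sum_i\nabla h(\theta_i,\cdot)^\top V_i,\qquad\text{so that}\qquad(J_\Theta^*w)_i=\nabla\Phi_w(\theta_i).
$$
By (3) and duality, $\theta\mapsto h(\theta,\cdot)$ is a $C^{1,1/2}$ map into $L_2(\rho_X)$. Averaging over neurons and using Jensen's inequality, we get $\|J_\Theta\|_{\mathrm{HS}}\le C$ and
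$$
\|J_\Theta-J_{\Theta'}\|_{\mathrm{HS}}\le C\|\Theta-\Theta'\|^{1/2},\qquad
\|g_{\Theta'}-g_\Theta-J_\Theta(\Theta'-\Theta)\|\le C\|\Theta-\Theta'\|^{3/2}. \tag{15}
$$

### D.1 Coupling during the Warm-up

Let $W_i$ be independent Brownian motions whose increments on the time grid are $\sqrt\eta\,\omega_{i,n}$. Put $H(z,b)=-(z,(d-1)b)$. Starting from $\theta_i^{(0)}$, let
$$
\mathrm d\tilde\theta_i=-\nabla\Phi_{f_t}(\tilde\theta_i)\,\mathrm dt+\mathbf 1_{t<\eta n_0}\big(\lambda H(\tilde\theta_i)\,\mathrm dt+\sqrt{2\lambda}\,P_{\tilde\theta_i}\mathrm dW_i\big).
$$
These reference neurons are independent, stay on $\Omega$, and have law $\mu_t$. Let $\tilde\Theta^{(n)}$ be their position at time $\eta n$. Define
$$
V_n=\Theta^{(n)}-\tilde\Theta^{(n)},\quad e_n=g_{\Theta^{(n)}}-g_{\tilde\Theta^{(n)}},\quad\zeta_n=g_{\tilde\Theta^{(n)}}-G\mu_{\eta n},\quad\zeta_n'=\zeta_n-g_1 .
$$
Then $g_{\Theta^{(n)}}-g_\rho=f_{\eta n}+e_n+\zeta_n'$. Independence gives $[\zeta_n]_m\le CM^{-1/2}$, and hence $[\zeta_n']_m\le C\sqrt\eta$.

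For a tangent vector $v=(v_z,v_b)$,
$$
\Pi(\theta+v)=\theta+v-\tfrac12\big(|v_z|^2z,\,|v_b|^2b\big)+O(|v|^3).
$$
For the increment of Algorithm 1 with $n<n_0$, the quadratic term has conditional mean $\eta\lambda H(\theta)+O(\eta^2)$. Subtracting the increment of the reference neuron therefore gives
$$
V_{n+1,i}=V_{n,i}+\eta\,b_{n,i}+\sqrt{2\eta\lambda}\,\big(P_{\theta_i^{(n)}}-P_{\tilde\theta_i^{(n)}}\big)\omega_{i,n}+\eta\,\xi_{n,i}+\eta^{3/2}\chi_{n,i}.
$$
Here $\xi_{n,i}$ is a martingale difference, and $[\xi_{n,i}]_m+[\chi_{n,i}]_m\le C$. We used that the reference drift is Lipschitz in space and $1/2$-Hölder in time. By (3), the drift difference satisfies
$$
|b_{n,i}|\le C\big(|V_{n,i}|+\|V_n\|+\|\zeta_n'\|\big).
$$
There are $n_0\le C/\eta$ such steps. Burkholder's inequality shows that $d_n=\max_i[V_{n,i}]_m^2$ satisfies $d_n\le C\eta+C\eta\sum_{j<n}d_j$. By Grönwall's inequality,
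$$
[V_{n_0}]_m\le C\sqrt\eta. \tag{16}
$$

### D.2 A Rough Bound after the Warm-up

Let $J_n=J_{\Theta^{(n)}}$. For $n\ge n_0$, both the normalization and the discretization of the reference flow contribute $O(\eta^2)$ per step. By (7),
$$
V_{n+1}=V_n-\eta J_n^*(e_n+\zeta_n')-\eta v_n-\eta\xi_n,\qquad\|v_n\|\le Cu_n^{-5/2}\|V_n\|+C\eta. \tag{17}
$$
Now $\xi_n$ denotes the stochastic gradient minus its conditional mean. It is bounded. Its conditional covariance is at most $\alpha_0J_n^*J_n$, where $\alpha_0=(R\|\sigma\|_\infty+y_{\max})^2$.

Let $n_*$ be the first $n\ge n_0$ with $\|V_n\|>1/\bar t$, and let $n_*=\infty$ if there is none up to $T$. By (15),
$$
2\langle J_nV_n,e_n+\zeta_n'\rangle\ge\|e_n\|^2-C\|V_n\|^3-C\|\zeta_n'\|^2 .
$$
Also $\|V_{n+1}-V_n\|\le C\eta$. Thus, for $n_0\le n<n_*$,
$$
\|V_{n+1}\|^2+\eta\|e_n\|^2\le\Big(1+C\eta\big(u_n^{-5/2}+\bar t^{-1}\big)\Big)\|V_n\|^2+C\eta\big(\eta+\|\zeta_n'\|^2\big)-2\eta\langle\xi_n,V_n\rangle .
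$$
The factors multiplying $\|V_n\|^2$ are deterministic, and their product over $n<T$ is bounded. Define
$$
\mathcal R_n=\max_{n_0\le j\le n\wedge n_*}\|V_j\|^2+\eta\sum_{n_0\le j<n\wedge n_*}\|e_j\|^2 .
$$
Divide the recursion by the partial products of these factors and sum. By (16) and the Burkholder–Davis–Gundy inequality, $[\mathcal R_n]_m\le C\eta u_n+C(\eta u_n[\mathcal R_n]_m)^{1/2}$. Hence
$$
[\mathcal R_n]_m\le C\eta u_n. \tag{18}
$$
Let $\mathcal G=\{n_*>T\}$. Markov's inequality with $m\ge r$ gives
$$
\mathbb P(\mathcal G^c)\le(C\eta\bar t^3)^m\le C\bar t^{-2r}. \tag{19}
$$

### D.3 Linearization at the Learned Features

Let $\Theta_*=\tilde\Theta^{(T)}$, $J=J_{\Theta_*}$ and $Q=J^*J$. These are measurable at step $n_0$, because the reference flow is deterministic afterwards. The operator $JJ^*$ is an average of $M$ independent bounded operators with mean $\Sigma_{\bar t}$.

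By (3) and (7), $\|\tilde\Theta^{(n)}-\Theta_*\|\le Cu_n^{1-r}$ for $n\ge n_0$. Then (15) and (18) give
$$
\big[\mathbf 1_{n<n_*}\|J_n-J\|_{\mathrm{HS}}\big]_m\le C(\eta\bar t)^{1/4}+Cu_n^{(1-r)/2}\le C/u_n. \tag{20}
$$

Denote the trace in Theorem 1 by $\mathcal N$. Put
$$
w=(I+\bar t\Sigma_{\bar t})^{-1}g_1,\qquad
\mathcal A=\langle g_1,w\rangle=\|w\|^2+\bar t\langle w,\Sigma_{\bar t}w\rangle,\qquad V_*=\bar tJ^*w .
$$
We have $g_1-JV_*=w+\bar t(\Sigma_{\bar t}-JJ^*)w$ and $\bar t\|w\|\le\bar t\sqrt\eta\le1$. Therefore
$$
[V_*]_2\le\sqrt{\bar t\mathcal A},\qquad[JV_*-g_1]_2\le\sqrt{\mathcal A}+CM^{-1/2}. \tag{21}
$$

Rewrite (17) as $V_{n+1}-V_*=(I-\eta Q)(V_n-V_*)-\eta(F_n+\xi_n)$, where
$$
F_n=J^*(JV_*-g_1)+J^*(e_n-JV_n+\zeta_n)+(J_n-J)^*(e_n+\zeta_n')+v_n .
$$
Let $B=(I+\bar tQ)^{-1/2}$, so that $\|B\|_{\mathrm{op}}\le1$ and $\|BJ^*\|_{\mathrm{op}}\le\bar t^{-1/2}$. In the rest of this subsection, sums run over $n_0\le n<T\wedge n_*$. We estimate
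$$
\Gamma=[B(V_{n_0}-V_*)]_2+\Big[\eta\sum\|BF_n\|\Big]_2+\Big(\eta^2\,\mathbb E\sum\|B\xi_n\|^2\Big)^{1/2}.
$$
By (16) and (21), the first term is at most $\sqrt{\bar t\mathcal A}+C\sqrt\eta$.

**Bound on the drift terms.** The four parts of $F_n$ contribute as follows.

1. By (21), the first contributes at most $\sqrt{\bar t\mathcal A}+C\sqrt{\bar t/M}$.
2. By (15), (18) and (20), $[\mathbf 1_{n<n_*}(e_n-JV_n)]_2\le C\sqrt{\eta/u_n}$. The second part thus contributes at most $C\sqrt\eta+C\sqrt{\bar t/M}$.
3. Split the third into dyadic blocks $U\le u_n<2U$. On one block, Cauchy–Schwarz with (18) and (20) gives the bound
$$
\Big[\eta\sum\|J_n-J\|_{\mathrm{HS}}^2\Big]_2^{1/2}\Big[\eta\sum\|e_n+\zeta_n'\|^2\Big]_2^{1/2}\le CU^{-1/2}(\eta U)^{1/2}.
$$
The total is at most $C\sqrt\eta\log\bar t$.
4. The fourth contributes at most $C\sqrt\eta\int_1^\infty u^{-2}\,\mathrm du+C\eta\bar t\le C\sqrt\eta$.

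**Bound on the noise term.** The conditional mean of $\|B\xi_n\|^2$ is at most
$$
\alpha_0\|J_nB\|_{\mathrm{HS}}^2\le2\alpha_0\big(\|JB\|_{\mathrm{HS}}^2+\|J_n-J\|_{\mathrm{HS}}^2\big).
$$
The function $\psi(x)=x/(1+\bar tx)$ is concave. Jensen's inequality in an eigenbasis of $\Sigma_{\bar t}$ gives
$$
\mathbb E\|JB\|_{\mathrm{HS}}^2=\mathbb E\operatorname{Tr}\psi(JJ^*)\le\operatorname{Tr}\psi(\Sigma_{\bar t})=\mathcal N/\bar t .
$$
With (20), we get $\eta^2\,\mathbb E\sum\|B\xi_n\|^2\le2\alpha_0\eta\mathcal N+C\eta$. Altogether,
$$
\frac\Gamma{\sqrt{\bar t}}\le2\sqrt{\mathcal A}+\sqrt{\frac{2\alpha_0\mathcal N}T}+\frac C{\sqrt M}+\frac{C\log T}{\sqrt T}. \tag{22}
$$

### D.4 Averaging

Let $\operatorname{avg}$ denote the mean over $T/2\le n<T$. Define $X_{n_0}=B(V_{n_0}-V_*)$ and
$$
X_{n+1}=(I-\eta Q)X_n-\eta\mathbf 1_{n<n_*}B(F_n+\xi_n).
$$
On $\mathcal G$ we have $X_n=B(V_n-V_*)$.

Since $\bar t\ge C$, the operator $I-\eta Q$ is a contraction. Unrolling the recursion and using orthogonality of martingale differences gives $[X_n]_2\le\Gamma$. Summing the recursion over the second half of the run gives $[\frac{\bar t}2Q\operatorname{avg}X_n]_2\le3\Gamma$. Hence $[(I+\bar tQ)\operatorname{avg}X_n]_2\le7\Gamma$.

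On $\mathcal G$, the last vector equals $(I+\bar tQ)^{1/2}(\operatorname{avg}V_n-V_*)$. Therefore
$$
\big[\mathbf 1_{\mathcal G}\,J(\operatorname{avg}V_n-V_*)\big]_2\le7\Gamma/\sqrt{\bar t}. \tag{23}
$$

It remains to pass to the averaged weights. For $\theta\in\Omega$ and any $y$, we have $|\Pi y-\theta|\le2|y-\theta|$. The vector $\Pi y-y$ is normal to $\Omega$ at $\Pi y$, so $|P_\theta(\Pi y-y)|\le C|y-\theta|^2$. With $\Theta^a=\operatorname{avg}\Theta^{(n)}$, these facts and (15) give
$$
\|g_{\overline\Theta}-g_{\Theta_*}-J(\Theta^a-\Theta_*)\|\le C\|\Theta^a-\Theta_*\|^{3/2}.
$$
Applying (15) also to each $\tilde\Theta^{(n)}$, we obtain on $\mathcal G$
$$
g_{\overline\Theta}-g_\rho=\operatorname{avg}(f_{\eta n}+\zeta_n)+J(\operatorname{avg}V_n-V_*)+(JV_*-g_1)+O\big(\mathcal R_T^{3/4}+\bar t^{\,3(1-r)/2}\big).
$$
By (18), the remainder has mean square at most $C\bar t^{\,3(1-r)}$. This is at most $C\bar t^{-2r}$ because $r\ge3$. The first term has mean square at most $C(\bar t^{-2r}+1/M)$. The other two terms are bounded by (21)–(23). Outside $\mathcal G$ the error is bounded, and (19) applies. ∎

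## E Proofs of the Corollaries

**Proof of Corollary 1.** Here $g_1=0$ and $\bar t=T^{\kappa/(2s+d-1)}\le T^{1/(2r)}$. Since $\kappa>d-1$, we have $M\ge1/\eta$. The eigenvalue bound gives $\mathcal N\le C\bar t^{1/\beta}$, and
$$
\bar t^{1/\beta}/T=\bar t^{-2r}=T^{-2s/(2s+d-1)} .
$$
Theorem 1 gives the upper bound for large $T$. For the remaining $T$, the risk is bounded.

The lower bound is the standard application of Assouad's lemma (Tsybakov, 2009, Chapter 2). Let $k=T^{1/(2s+d-1)}$ and take labels $\pm y_{\max}$. Choose $\asymp k^{d-1}$ disjoint smooth bumps of width $1/k$ and height $ck^{-s}$, paired antipodally in the even case. For small $c$, all signed sums of these bumps satisfy (A3) and (A4). Changing one sign changes the law of the sample by a divergence $O(Tc^2k^{-2s-d+1})=O(c^2)$. The minimax risk is therefore at least a constant times $k^{-2s}$. ∎

**Proof of Corollary 2.** Constants in this proof depend only on $(d,s)$. Let $k=T^{1/(2s+d-1)}$ and fix a small $\epsilon>0$. Let $\mathbb B(u,\epsilon)$ be the union of the caps of radius $\epsilon$ around $u$ and $-u$.

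*The class.* Let $\nu_u\ge0$ be the rotations of one smooth even zonal function. Choose it so that $\nu_u$ is supported in $\mathbb B(u,\epsilon)$, has integral $1-\epsilon$, and is at least $4$ on $\mathbb B(u,\epsilon/2)$. Let $\mathcal C_T$ consist of all functions
$$
S\nu_u+g_1,\qquad g_1=S\Delta\phi,\qquad\|g_1\|_s\le1,\qquad\|g_1\|\le k^{-s},
$$
where $u\in\mathbb S^{d-1}$ and $\phi$ is smooth, even and supported in $\mathbb B(u,\epsilon/2)$. For large $T$, interpolation gives $\|g_1\|_\infty\le1$, so $|Y|\le3$.

*Upper bound.* Apply Theorem 1 with $g_0=S\nu_u$, smoothness $s+1/4$ and $\bar t=\epsilon^{-1/2}k^d$. Its hypotheses hold for large $T$, its constant $\alpha$ is absolute, and its second line is $o(k^{-2s})$.

Choose $\lambda,t_0$ so that $\|\mu_{\bar t}-\mu_*\|_\infty\le\epsilon$. The Bessel functions satisfy $I_0\ge|I_1|$ and $I_1'\ge I_0/2$. Hence (8) gives
$$
\mu_{\bar t}\{b\notin\mathbb B(u,\epsilon)\}\le2\epsilon,\qquad
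\int z_1^2\,\mu_{\bar t}(z,b)\,\mathrm dz\ge1\quad\text{for }b\in\mathbb B(u,\epsilon/2),
$$
where $\mathrm dz$ is the uniform probability measure on the circle. With $w$ as in Appendix D.3, the second inequality implies
$$
\mathcal A=-\int\nabla\phi\cdot\nabla Sw\,\mathrm d\tau\le\|\nabla\phi\|_0\,\langle w,\Sigma_{\bar t}w\rangle^{1/2}\le\|\nabla\phi\|_0\sqrt{\mathcal A/\bar t}.
$$
Also $\|\nabla\phi\|_0\le C\|g_1\|_{d/2}\le Ck^{d/2-s}$. Thus $\mathcal A\le C\epsilon^{1/2}k^{-2s}$.

To bound $\mathcal N$, put $a=(\epsilon\bar t)^{-1/d}$. Take the union of an $a$-net of the sphere and an $\epsilon a$-net of $\mathbb B(u,\epsilon)$, with $O(a^{1-d})$ points in total. Let $\mathsf P$ project onto the span of the coordinates of $\nabla h((z,b),\cdot)$, for all $z$ and all $b$ in this net. Its rank is $O(a^{1-d})$.

By (15) for a single neuron, $\operatorname{Tr}((I-\mathsf P)\Sigma_{\bar t})$ is at most $C$ times the $\mu_{\bar t}$-mean distance from $b$ to the net. This mean is at most $3\epsilon a$. Therefore
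$$
\mathcal N\le\operatorname{rank}\mathsf P+\bar t\operatorname{Tr}\big((I-\mathsf P)\Sigma_{\bar t}\big)\le C(\epsilon\bar t)^{(d-1)/d}\le C\epsilon^{1/4}k^{d-1}.
$$
The risk is at most $(C\epsilon^{1/4}+o(1))k^{-2s}$. For small $\epsilon$ and large $T$, this is below $\delta k^{-2s}$.

*Lower bound.* We use the classical fact that the average risk of a linear estimator depends only on second moments of the target (cf. Donoho & Johnstone, 1998).

Let $\chi_u$ be an even zonal bump of height one and width $1/k$ at $\pm u$. Put $g_{1,u}=c_kS\Delta^d\chi_u$. By scaling,
$$
\|g_{1,u}\|_j\asymp c_kk^{2d-q+j-(d-1)/2}\qquad(0\le j\le s).
$$
Choose $c_k$ so that $\|g_{1,u}\|_s\le1$ and $ck^{-s}\le\|g_{1,u}\|\le k^{-s}$. Then $S\nu_u\pm g_{1,u}\in\mathcal C_T$ for large $T$.

Let $u$ be uniform. By rotation invariance, the second moment of $g_{1,u}$ is diagonal in an orthonormal basis $(Y_j)$ of spherical harmonics. Call its entries $v_j$. By the $H^s$ bound, degrees up to $Ck$ carry at least half of $\sum_jv_j=\|g_{1,u}\|^2$.

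By the Funk–Hecke formula, the corresponding entries for $\chi_u$ are at most $\|\chi_u\|_{L_1}^2\le Ck^{-2(d-1)}$. For degrees up to $Ck$, this gives $v_j\le Ck^{-2s-d+1}=C/T$.

Fix a linear estimator $\sum_ny_n\varphi_n$. Put
$$
a_j=\sum_nY_j(x_n)\langle\varphi_n,Y_j\rangle,\qquad N_j=\sum_nY_j(x_n)^2,
$$
so that $\mathbb EN_j=T$. Average the risk over $u$ and over the sign of $g_{1,u}$. The sign removes the cross term with $S\nu_u$. Dropping nonnegative terms, the average risk is at least
$$
\sum_j\mathbb E\Big[v_j(a_j-1)^2+\sum_n\langle\varphi_n,Y_j\rangle^2\Big]
\ge\sum_j\mathbb E\frac{v_j}{1+N_jv_j}\ge\sum_j\frac{v_j}{1+Tv_j}\ge ck^{-2s}.
$$
The first inequality uses $a_j^2\le N_j\sum_n\langle\varphi_n,Y_j\rangle^2$ and minimizes over $a_j$. The second is Jensen's inequality. ∎
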